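\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\avg}{avg}

\title{Optimal mixing of the Curveball algorithms for dense bipartite graphs with interior degree sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Curveball algorithm randomises a bipartite graph with fixed degrees by letting two rows of its bi-adjacency matrix trade entries. The Global Curveball algorithm lets all rows trade in pairs at once. Suppose that the degrees are the row and column sums of some real $m\times n$ matrix with entries in $[\delta,1-\delta]$, where $\delta>0$ is fixed and $m,n$ are large. We prove that the Global Curveball algorithm mixes in $O(\log mn)$ steps, the Curveball algorithm in $O(m\log mn)$ steps, and the switching model in $O(mn\log mn)$ steps. All three bounds are tight when $m$ and $n$ are polynomially related.
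\end{abstract}

\section{Introduction}

Null models in ecology and network science require uniform samples of binary matrices with given row and column sums, that is, of bipartite graphs with given degrees. The classical Markov chain for this task is the switching model, which changes one $2\times2$ submatrix at a time \cite{Ryser,KTV}. The Curveball algorithm \cite{Verhelst,Strona} instead reshuffles two whole rows. Carstens, Berger and Strona \cite{CBS} introduced the Global Curveball algorithm, which splits all rows into random pairs and reshuffles every pair. In their experiments on random graphs of constant density, Curveball needed far fewer steps than the switching model, and Global Curveball far fewer again. They left open both the mixing times and a proof of these differences. Later experiments suggested that a few dozen global steps suffice even for very large networks \cite{CHMPTW}.

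Rapid mixing is now understood. It was first proved for the switching model on classes of degree sequences (see \cite{EGMMSS}), and Carstens and Kleer \cite{CK} showed that it transfers to Curveball. Fu, Qin and Wang \cite{FQW} then proved that for all margins the spectral gap of Curveball is at least $\binom m2^{-1}$. Their results bound the mixing time by $O(m^3n)$ Curveball steps and by $O(m^3n^3)$ switching steps. Mixing times of the optimal order are known for the switching model on sparse graphs, namely regular bipartite graphs of fixed degree \cite{TY} and graphs of bounded degree \cite{Robertson}. These results do not explain why so few global steps are needed.

In this paper we determine the order of all three mixing times for dense and possibly irregular degree sequences. We call margins \emph{$\delta$-interior} if they are the margins of a real matrix with entries in $[\delta,1-\delta]$. This class contains the $\delta$-tame margins of Barvinok and Hartigan \cite{BH}. With high probability it also contains the margins of a large $n\times n$ matrix of independent entries whose probabilities are arbitrary numbers in $[2\delta,1-2\delta]$. For fixed $\delta$ and $m=n$ the three mixing times turn out to be
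\[
\Theta(\log n),\qquad \Theta(n\log n),\qquad \Theta(n^2\log n).
\]
Each of the two improvements thus gains a factor of order $n$ in the number of steps. As a global step costs $O(mn)$ operations, Global Curveball samples in time $O(mn\log mn)$.

All upper bounds come from one inequality. Tile the matrix at random with $2\times2$ submatrices and switch each with probability $1/2$. We show that for interior margins this already removes a constant fraction of the relative entropy of any distribution. The reason can be put in terms of children (rows) trading cards (columns). If switches gain little entropy, then all children must favour the same cards, compared with the uniform distribution. But the number of copies of each card is fixed, so no card can be favoured by all.

Several ingredients come from earlier work. The inequality is a form of block factorisation of entropy \cite{CP}, and we prove it in the framework of the martingale method of Lu and Yau \cite{LY}. That invariance under switches forces additive log-odds is known for infinite exchangeable arrays \cite{Lauritzen}. Correlations are controlled by a telescoping sum, as in correlation rounding \cite{RT}. We use the spectral gap of \cite{FQW} and the concentration inequality of \cite{CGM} as black boxes.

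Section~\ref{sec:def} defines the chains and states the results. Section~\ref{sec:entropy} proves the entropy inequality, with two estimates deferred to the Appendix. Section~\ref{sec:mixing} derives the mixing times, and Section~\ref{sec:concl} concludes.

\section{The Curveball algorithms and interior degree sequences}
\label{sec:def}

Let $\Omega$ be the set of binary $m\times n$ matrices with row sums $r_a$ and column sums $d_j$, and let $\mu$ be the uniform distribution on $\Omega$. The elements of $\Omega$ represent bipartite graphs or, for $m=n$, directed graphs in which self-loops are allowed. We write $X_a$ for row $a$ of $X$, and identify a binary vector with its set of ones.

\subsection{The three Markov chains}

A \emph{block} is a pair of rows together with a pair of columns. \emph{Switching} a block exchanges the patterns $\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ on it and leaves other patterns unchanged. Any two matrices with the same margins are connected by switches \cite{Ryser}. A \emph{trade} between rows $a$ and $b$ resamples these rows uniformly, given the margins and all other rows. A \emph{$2$-partition} divides a set into pairs, with one element left over if its size is odd.

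One step of the \emph{switching model} picks a uniform block and switches it with probability $1/2$. One step of the \emph{Curveball algorithm} performs a trade between a uniform pair of rows. One step of the \emph{Global Curveball algorithm} picks a uniform $2$-partition of the rows and performs a trade in each pair. Let $t_S(\varepsilon)$, $t_C(\varepsilon)$ and $t_G(\varepsilon)$ be the numbers of steps these chains need, from the worst initial state, to come within total variation distance $\varepsilon$ of $\mu$.

\begin{thm}\label{thm:mix}
For every $\delta\in(0,1/2)$ there is a constant $C$ with the following property. If the margins are $\delta$-interior and $m,n\ge C$, then for $0<\varepsilon\le1/4$,
\[
t_G(\varepsilon)\le C\log\frac{mn}{\varepsilon},\qquad
t_C(\varepsilon)\le Cm\log\frac{mn}{\varepsilon},\qquad
t_S(\varepsilon)\le Cmn\log\frac{mn}{\varepsilon}.
\]
Suppose in addition that $m\le n^p$, $n\le m^p$, and that $m,n$ are large in terms of $\delta$ and $p$. Then for $\varepsilon=1/4$ each bound is attained up to a factor depending only on $\delta$ and $p$.
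\end{thm}

\subsection{Interior degree sequences}

Interior margins always have a binary realisation, by the integrality of flows. The property passes to submatrices.

\begin{lemma}\label{lem:hered}
Let the margins be $\delta$-interior.
\begin{enumerate}
\item[(a)] Fix row $a$ to be any binary vector with sum $r_a$. The margins left for the other rows are $(\delta-\frac1{m-1})$-interior. In particular, every such vector occurs as row $a$ if $m>1+1/\delta$.
\item[(b)] For every $X\in\Omega$, the submatrix on $\ell$ uniformly chosen rows has $(\delta-x)$-interior margins with probability at least $1-2ne^{-\ell x^2/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z$ be the real matrix from the definition. For (a), with $A$ the fixed vector, add $(Z_a-A)/(m-1)$ to every other row of $Z$. For (b), add to each chosen row of $Z$ the average of $X_b-Z_b$ over the chosen rows $b$. This gives the required margins. Each column of $X-Z$ has sum zero, so Hoeffding's inequality for sampling without replacement bounds the correction.
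\end{proof}

\subsection{Simultaneous switches}

Write $H$ for entropy and $D(\cdot\|\cdot)$ for relative entropy. Let $\nu$ be a distribution on binary arrays and $\mathcal S$ a set of disjoint blocks. Let $\nu^{\mathcal S}$ be the distribution obtained by switching each block of $\mathcal S$ independently with probability $1/2$. Since $\nu^{\mathcal S}$ is the average of $\nu$ over the orbits of a group,
\[
J_{\mathcal S}(\nu):=D(\nu\|\nu^{\mathcal S})=H(\nu^{\mathcal S})-H(\nu).
\]
For $\mathcal S=\mathcal S_1\sqcup\mathcal S_2$ we have $J_{\mathcal S}(\nu)=J_{\mathcal S_2}(\nu)+J_{\mathcal S_1}(\nu^{\mathcal S_2})$. The chain rule, data processing and Pinsker's inequality give the following facts.
\begin{enumerate}
\item[(J1)] Deleting entries outside the blocks of $\mathcal S$ does not increase $J_{\mathcal S}$. Conditioning on such entries preserves $J_{\mathcal S}$ on average.
\item[(J2)] If $\nu'$ is the marginal of $\nu$ with the blocks of $\mathcal S_2$ deleted, then
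$J_{\mathcal S_2}(\nu)+J_{\mathcal S_1}(\nu')\le J_{\mathcal S}(\nu)\le J_{\mathcal S_2}(\nu)+J_{\mathcal S_1}(\nu)$.
\item[(J3)] For a single block $\sigma$, we have $\|\nu-\nu\circ\sigma\|_1^2\le 8J_\sigma(\nu)$, where $\nu\circ\sigma$ is the image of $\nu$ under the switch.
\end{enumerate}

A \emph{random tiling} $\mathcal T$ consists of the $\lfloor m/2\rfloor\lfloor n/2\rfloor$ blocks formed by independent uniform $2$-partitions of the rows and of the columns. Put $K(\nu)=\E J_{\mathcal T}(\nu)$. For $\nu$ on $\Omega$ we have $K(\nu)\le \log|\Omega|-H(\nu)=D(\nu\|\mu)$. Our main inequality reverses this.

\begin{thm}\label{thm:ent}
For every $\delta\in(0,1/2)$ there is a constant $C$ such that, if the margins are $\delta$-interior and $m,n\ge C$, every distribution $\nu$ on $\Omega$ satisfies
\[
D(\nu\|\mu)\le C\,K(\nu).
\]
\end{thm}

\section{Convergence in relative entropy}
\label{sec:entropy}

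In this section the margins are $\delta$-interior, and $m,n$ exceed a threshold depending on $\delta$. The positive constants $C,c$, and those in $O(\cdot)$, depend only on $\delta$ and may change from line to line. Every statement has a transposed version. By Lemma~\ref{lem:hered}(a), every statement also applies after a row or column has been fixed.

For distinct columns $u,v$ let $N_{uv}$ be the number of rows $b$ with $(X_{bu},X_{bv})=(1,0)$. Note that $N_{uv}-N_{vu}=d_u-d_v$ is constant. Let $N^a_{uv}$ be the same count with row $a$ omitted. Given $\nu$ on $\Omega$, write $\nu_a,\mu_a$ for the laws of row $a$, and put
\[
h=\avg_a D(\nu_a\|\mu_a),\qquad B_{uv}=B_{vu}=\frac{\E_\nu N_{uv}-\E_\mu N_{uv}}{m}.
\]

\subsection{Properties of the uniform distribution}

Let $\mathcal B$ be a uniformly random $s\times s$ submatrix containing the columns $u,v$, and let $\nu_{\mathcal B}$ be the marginal of $\nu$ on it. Put $\Theta_{uv}=\E\sum_{\sigma\subseteq\mathcal B}J_\sigma(\nu_{\mathcal B})$.

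\begin{lemma}\label{lem:flex}
There is $s=s(\delta)$ such that $\E_\nu N_{uv}/m\ge c-C\sqrt{\Theta_{uv}}$ for all $\nu$ and all $u\ne v$. In particular, $\E_\mu N_{uv}\ge cm$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Let $\Omega'$ be obtained from $\Omega$ by raising $d_i$ and lowering $d_j$ by one, and let $\E,\E'$ be the uniform expectations. If row $b$ of $X\in\Omega$ has a one in column $j$ and a zero in column $i$, let $X^b\in\Omega'$ be the result of exchanging these entries. There are $N_{ji}$ such rows, and each $X'\in\Omega'$ arises $N_{ij}(X')$ times. Hence, for every function $F$,
\begin{equation}\label{eq:flip}
\frac{|\Omega'|}{|\Omega|}=\frac{\E N_{ji}}{\E' N_{ij}},\qquad
\frac{\E\sum_b F(X^b)}{\E N_{ji}}=\frac{\E'[N_{ij}F]}{\E' N_{ij}}.
\end{equation}

A distribution $\pi$ on subsets of $U$ is \emph{strongly Rayleigh} if its generating polynomial is stable, that is, non-zero when all variables have positive imaginary part. This class is closed under complementation and under conditioning on coordinates, and its members have non-positive pairwise covariances \cite{BBL}. We call $\pi$ \emph{smooth} if it is strongly Rayleigh, its support consists of all subsets of one size, and $\pi(A-i+j)\le C\pi(A)$ for $i\in A$, $j\notin A$. Smoothness is preserved by conditioning on coordinates. We call a function $\phi$ on the support \emph{$L$-Lipschitz} if
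\[
\sum_{(i,j)\in M}\bigl(\phi(A-i+j)-\phi(A)\bigr)^2\le L^2
\]
for every $A$ and every matching $M$ between $A$ and $U\setminus A$.

\begin{lemma}\label{lem:row}
Each $\mu_a$ is smooth. A smooth distribution $\pi$ on the $k$-subsets of $U$ has the following properties.
\begin{enumerate}
\item[(a)] $\sum_{v\ne u}|\Cov_\pi(X_u,X_v)|=\Var_\pi X_u$.
\item[(b)] If $\delta/2\le k/|U|\le1-\delta/2$, then $c\le\E_\pi X_u\le1-c$.
\item[(c)] If $\phi$ is $L$-Lipschitz, then $\E_\pi(\phi-\E_\pi\phi)^4\le CL^4$, and $(\E_\nu\phi-\E_\pi\phi)^2\le CL^2D(\nu\|\pi)$ for all $\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
The claims on the support and the ratios follow from Lemmas~\ref{lem:hered}(a) and~\ref{lem:flex} and \eqref{eq:flip}, applied to the other rows. The product $P(y)=\prod_{b\ne a}e_{r_b}(y_1,\dots,y_n)$ of elementary symmetric polynomials is stable. Apply $\prod_j(1+z_j\partial_j/d_j)\partial_j^{d_j-1}$ to it and set $y=0$. The result is a positive multiple of $\sum_A\mu_a(A)\prod_{j\notin A}z_j$. Differentiation and real substitution preserve stability when the result is non-zero. So does $1+z_j\partial_j/d_j$, because $\partial_jP/P$ has non-positive imaginary part for stable $P$, while $d_j/z_j$ has negative imaginary part. Thus $\mu_a$ is smooth.

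Part (a) holds because the covariances are non-positive and $\sum_vX_v$ is constant. Counting exchanges that involve $u$ shows that $(|U|-k)\pi(X_u=1)$ and $k\pi(X_u=0)$ agree up to a factor $C$, which gives (b).

For (c), we may assume $1\le k\le|U|-k$ by complementation. Consider the walk that removes a uniform element of $A$ and then adds an element with probability proportional to $\pi$. By \cite[Corollary 2]{CGM}, which covers strongly Rayleigh distributions on $k$-subsets,
\[
\pi(|\phi-\E_\pi\phi|\ge x)\le2e^{-x^2/(2kv_*)},
\]
where $v_*$ is the largest expected squared change of $\phi$ in one step. Each exchange has probability at most $C/(k(|U|-k))$, and the exchanges split into $|U|-k$ matchings. So $v_*\le CL^2/k$. Both claims follow from this subgaussian tail, the second by the variational formula for relative entropy.
\end{proof}

The next lemma is our only use of \cite{FQW}. Call $(\lambda_{uv})_{u\ne v}$ \emph{weights} if they are non-negative with all row and column sums at most one.

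\begin{lemma}\label{lem:var}
For all functions $\phi_a$, we have $\Var_\mu\sum_a\phi_a(X_a)\le2\sum_a\Var_{\mu_a}\phi_a$. For all weights $\lambda_{uv}$ and real numbers $\gamma_{uv}$,
\begin{equation}\label{eq:weights}
\Var_\mu\sum\lambda_{uv}\gamma_{uv}N_{uv}\le Cm\sum\lambda_{uv}\gamma_{uv}^2,\qquad \sum\lambda_{uv}B_{uv}^2\le Ch .
\end{equation}
\end{lemma}
\begin{proof}
For a pair $e$ of rows, let $I-R_e$ be the trade on $e$, which is an orthogonal projection in $L^2(\mu)$. Projections for disjoint pairs commute. By \cite[Lemma 4.1 and Theorem 5.1]{FQW}, the operator $Q=\sum_eR_e$ satisfies $Q\succeq I$ on functions of mean zero, for all feasible margins.

Centre each $\phi_a$, and put $f=\sum_a\phi_a$, $g_e=R_eQ^{-1}f$ and $G_a=\sum_{e\ni a}g_e$. Then $f=\sum_eg_e$ and $\sum_e\|g_e\|^2=\langle f,Q^{-1}f\rangle\le\|f\|^2$. Also $\langle g_e,g_{e'}\rangle\ge0$ for disjoint $e,e'$. Therefore
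\[
\sum_a\|G_a\|^2\le\sum_e\|g_e\|^2+\Bigl\|\sum_eg_e\Bigr\|^2\le2\|f\|^2.
\]
Since $g_e$ is orthogonal to $\phi_a$ for $a\notin e$, we have $\|f\|^2=\sum_a\langle G_a,\phi_a\rangle$. Cauchy--Schwarz gives the first claim.

Now let $\phi(x)=\sum\lambda_{uv}\gamma_{uv}x_u(1-x_v)$. Changing coordinate $i$ changes $\phi$ by at most $\sum_v\lambda_{iv}|\gamma_{iv}|+\sum_u\lambda_{ui}|\gamma_{ui}|$. Hence $\phi$ is $L$-Lipschitz with $L^2=8\sum\lambda_{uv}\gamma_{uv}^2$. Lemma~\ref{lem:row}(c) and the first claim give the variance bound. Taking $\gamma=B$ gives
$\sum\lambda_{uv}B_{uv}^2=\avg_a(\E_{\nu_a}\phi-\E_{\mu_a}\phi)\le CL\sqrt h$,
which is the second bound.
\end{proof}

Finally, one row has little influence on the others.

\begin{lemma}\label{lem:infl}
Let $m\ge n/4$ and $\psi^a_{uv}(A)=\E_\mu[N^a_{uv}\mid X_a=A]/(m-1)$. Then $\psi^a_{uv}$ is $(C/n)$-Lipschitz, and any two of its values differ by at most $C/\sqrt n$.
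\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{The entropy of one row}

We will reveal entries, and later rows, in a random order independent of $X\sim\nu$. The following lemma lets us discard unlikely orders.

\begin{lemma}\label{lem:rare}
Stop such a revealing process at a stopping time $T$. Let $D_T$ be the relative entropy of $\nu$ with respect to $\pi$, both conditioned on what has been revealed. Suppose that an event $F$ is determined at time $T$ and has probability at most $\zeta$ for every fixed $X$. Then $\E[D_T1_F]\le\zeta D(\nu\|\pi)$.
\end{lemma}
\begin{proof}
Let $f=\nu/\pi$ and $\Phi(x)=x\log x-x+1\ge0$. For a fixed order, the stopped process partitions the states into cells. A cell $\Lambda$ satisfies
\[
\nu(\Lambda)D\bigl(\nu(\cdot|\Lambda)\|\pi(\cdot|\Lambda)\bigr)=\sum_{x\in\Lambda}\pi(x)\Phi(f(x))-\pi(\Lambda)\Phi\Bigl(\frac{\nu(\Lambda)}{\pi(\Lambda)}\Bigr).
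\]
Drop the last term, sum over the cells in $F$, and average over the order. The result is at most $\zeta\,\E_\pi\Phi(f)=\zeta D(\nu\|\pi)$.
\end{proof}

Fix a row $a$, and reveal its entries in uniformly random order. At \emph{stage} $k$, let $U$ be the set of $n-k$ unrevealed columns, and condition both $\nu_a$ and $\mu_a$ on the revealed entries. For distinct $u,v\in U$ we use the following notation for these conditional laws.
\begin{itemize}
\item The means of $X_{au}$ are $p_u$ under $\nu_a$ and $z_u$ under $\mu_a$, and $w_u=p_u-z_u$.
\item $\alpha_u=p_u(1-z_u)$ and $\beta_u=(1-p_u)z_u$. So $\alpha_u-\beta_u=w_u$ and $\sum_uw_u=0$.
\item The covariance of $X_{au}$ and $X_{av}$ is $\kappa_{uv}$ under $\mu_a$ and $\kappa_{uv}+\Delta_{uv}$ under $\nu_a$.
\item $\nu(10)$ is the probability of $(X_{au},X_{av})=(1,0)$, and similarly for $\nu(01)$, $\mu(10)$ and $\mu(01)$.
\end{itemize}
Put $W_k=\avg_uw_u^2$, $G_k=\avg_{u\ne v}\Delta_{uv}^2$ and
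\[
\iota_{uv}=\nu(10)\mu(01)-\nu(01)\mu(10).
\]
Substituting $\mu(10)=z_u(1-z_v)-\kappa_{uv}$ and the three analogous formulas gives
\begin{equation}\label{eq:iota}
\iota_{uv}=\alpha_u\beta_v-\alpha_v\beta_u+\Delta_{uv}(z_u-z_v)-\kappa_{uv}(w_u-w_v).
\end{equation}
The chain rule and Pinsker's inequality give
\begin{equation}\label{eq:W}
\sum_k\E W_k\le D(\nu_a\|\mu_a).
\end{equation}

Call a stage \emph{balanced} if the fraction of ones in $U$ lies in $[\delta/2,1-\delta/2]$. At such a stage $c\le z_u\le1-c$, so $\alpha_u+\beta_u\ge c$ and $\avg\alpha=\avg\beta\ge c/2$. Put $\tilde\kappa_{uv}=\kappa_{uv}/(z_v(1-z_v))$. By Lemma~\ref{lem:row}(a), $|\tilde\kappa|$ has bounded row and column sums. If $v$ is revealed next, the new value $w_u'$ of $w_u$ satisfies, under $\nu$,
\begin{equation}\label{eq:drift}
\E w_u'=w_u-\tilde\kappa_{uv}w_v,\qquad \Cov(w'_u,X_{av})=\Delta_{uv}+O(|\tilde\kappa_{uv}w_v|).
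\end{equation}
Indeed, the new value of $z_u$ is $z_u+\tilde\kappa_{uv}(X_{av}-z_v)$. Since $\Var w_u'\ge4\Cov(w'_u,X_{av})^2$, averaging over $u\ne v$ shows that at a balanced stage with $|U|\ge2$,
\begin{equation}\label{eq:tele}
G_k\le\E[W_{k+1}\mid\text{stage }k]-W_k+CW_k/|U|.
\end{equation}

Write $\langle\cdot\rangle_k$ for the expectation over stage $k$ and over a uniform ordered pair of distinct $u,v\in U$.

\begin{lemma}\label{lem:onerow}
$D(\nu_a\|\mu_a)\le C\sum_{k=0}^{n-2}\langle\iota^2\rangle_k$.
\end{lemma}
\begin{proof}
Write $h_a=D(\nu_a\|\mu_a)$. At a balanced stage, sum \eqref{eq:iota} over $v$, using $\sum_v(\alpha_u\beta_v-\alpha_v\beta_u)=w_u\sum_v\beta_v$. With Lemma~\ref{lem:row}(a) this gives $W_k\le C(\avg\iota^2+G_k+W_k/|U|)$. The last term can be absorbed when $|U|$ is large.

Let $n_1$ be a large constant. Stop at the first stage $T$ that is unbalanced or has $|U|=n_1$. Before $T$, the expected relative entropy of the next entry is at most $CW_k$. The chain rule, \eqref{eq:tele}, \eqref{eq:W} and $W_T\le D_T$ now give
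\[
h_a\le C\,\E\sum_{k<T}W_k+\E D_T\le C\sum_k\langle\iota^2\rangle_k+\frac{C}{n_1}h_a+C\,\E D_T,
\]
with $C$ independent of $n_1$. For each fixed row, stage $T$ is unbalanced with probability at most $\sum_{j\ge n_1}2e^{-\delta^2j/2}$. By Lemma~\ref{lem:rare} we may therefore fix $n_1$ so that both the middle term and the unbalanced part of the last term are at most $h_a/4$.

Otherwise $n_1$ entries remain, and each possible completion has conditional $\mu_a$-probability at least $c$. Let $f$ be the conditional density of $\nu_a$. Then $D_T\le\Var f\le C\sum(f(A)-f(A'))^2$, summed over completions that differ by one exchange. For such a pair, let $x\le1$ be its conditional $\nu_a$-probability. With probability $x/\binom{n_1}2$, stage $n-2$ leaves precisely $A$ and $A'$ possible, and then $|\iota|\ge c|f(A)-f(A')|/x$. So this part of $\E D_T$ is at most $C\langle\iota^2\rangle_{n-2}$.
\end{proof}

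\subsection{Comparing the rows}

The next lemma is the heart of the proof. Let $\omega_k$ be the mean of $J_\sigma$ for a uniform block $\sigma$, evaluated on the marginal of $\nu$ on the two rows of $\sigma$, its two columns, and $k$ further random columns. Put
\[
\omega=\sum_{k=0}^{n-2}\omega_k,\qquad \Theta=\avg_{u\ne v}\Theta_{uv},\qquad q=n\avg_{u\ne v}B_{uv}^2 .
\]
By \eqref{eq:weights} with $\lambda_{uv}=1/(n-1)$, we have $q\le Ch$. Now reveal a uniform row $a$ of $X\sim\nu$. Let $B'_{uv}$ be the value of $B_{uv}$ for the conditional laws of the other rows, and let $q'=n\,\E\avg_{u\ne v}(B'_{uv})^2$.

\begin{lemma}\label{lem:step}
If $m\ge n/4$, then $h\le C(\omega+n\Theta+q'-q)$.
\end{lemma}
\begin{proof}
From now on, $\E$ and $\langle\cdot\rangle_k$ include the uniform choice of $a$. Put
\[
V=n\,\E\avg_{u\ne v}(B'_{uv}-B_{uv})^2,\qquad \mathcal E=\omega+n\Theta+V+h/n.
\]

\emph{Step 1: all rows satisfy the same balance equation.} Fix $a$, a stage $k$, and $u,v\in U$. Let $x$ be the $\nu$-mean of $N^a_{vu}/(m-1)$ given the revealed entries and $(X_{au},X_{av})=(1,0)$. Let $y$ be the $\nu$-mean of $N^a_{uv}/(m-1)$ given the revealed entries and $(X_{au},X_{av})=(0,1)$. Define $\bar x,\bar y$ likewise under $\mu$; both are at least $c$ by Lemma~\ref{lem:flex}. Terms that belong to events of probability zero are omitted.

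The quantity $f=\nu(10)x-\nu(01)y$ is the average, over $b\ne a$, of the difference between the conditional probabilities of the two switchable patterns on $\{a,b\}\times\{u,v\}$. So $\langle f^2\rangle_k\le C\omega_k$ by (J1) and (J3). Under $\mu$ this difference vanishes, so $\mu(01)/\bar x=\mu(10)/\bar y$. Multiplying $f$ by this number gives
\begin{equation}\label{eq:bal}
\nu(10)\mu(01)\,x/\bar x-\nu(01)\mu(10)\,y/\bar y=O(|f|).
\end{equation}

Let $\mathcal F$ be the conditioning event in the definition of $x$. Then
\[
x-\bar x=B_{vu}+\E_\nu[B'_{vu}-B_{vu}\mid\mathcal F]+\bigl(\E_\nu[\psi^a_{vu}\mid\mathcal F]-\E_\mu[\psi^a_{vu}\mid\mathcal F]\bigr).
\]
By Lemmas~\ref{lem:row}(c) and~\ref{lem:infl}, the square of the last bracket is at most $C/n^2$ times the relative entropy of row $a$ given $\mathcal F$. Lemma~\ref{lem:infl} also gives $\bar x=\E_\mu N_{vu}/m+O(n^{-1/2})$. Put
\[
\xi_{vu}=\frac{\E_\nu N_{vu}}{\E_\mu N_{vu}}=1+\frac{B_{vu}}{\E_\mu N_{vu}/m}\le C.
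\]
Using Jensen's inequality, the chain rule and $q\le Ch$, we obtain
\[
\bigl\langle\nu(10)(x/\bar x-\xi_{vu})^2\bigr\rangle_k\le C\bigl(V/n+h/n^2\bigr).
\]
The same bound holds for $\nu(01)(y/\bar y-\xi_{uv})^2$.

By Lemma~\ref{lem:flex}, $\xi_{uv},\xi_{vu}\ge c$ for all but a fraction $C\Theta$ of the pairs. Set $\eta_{uv}=\log(\xi_{uv}/\xi_{vu})$ for these pairs, and $\eta_{uv}=0$ otherwise. Then $\eta$ is bounded, satisfies $|\eta_{uv}|\le C|B_{uv}|$, and depends neither on $a$ nor on the stage. From \eqref{eq:bal} we get
\begin{equation}\label{eq:R}
\sum_{k=0}^{n-2}\langle R^2\rangle_k\le C\mathcal E,\qquad\text{where } R_{uv}=\nu(10)\mu(01)-e^{\eta_{uv}}\nu(01)\mu(10).
\end{equation}
Let $\tau^2=\avg_{u\ne v}\eta_{uv}^2$, which equals $\langle\eta^2\rangle_k$ for every $k$. Since $|\iota|\le|R|+C|\eta|$, Lemma~\ref{lem:onerow} gives
\begin{equation}\label{eq:htau}
h\le C(\mathcal E+n\tau^2).
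\end{equation}

\emph{Step 2: the balance equation at early stages.} Let $0<\gamma\le\delta/4$ be a constant to be chosen, and $k_0=\lceil\gamma n\rceil$. The constants below do not depend on $\gamma$. All stages $k\le2\gamma n$ are balanced. By \eqref{eq:W}, some $k_1\in[k_0,2\gamma n]$ has $\E W_{k_1}\le Ch/(\gamma n)$. Summing \eqref{eq:tele} up to $k_1$ yields $\sum_{k<k_0}\E G_k\le Ch/(\gamma n)$.

Define $\rho_{uv}=\alpha_u\beta_v-e^{\eta_{uv}}\alpha_v\beta_u$. We have $R_{uv}=\iota_{uv}+(1-e^{\eta_{uv}})\nu(01)\mu(10)$ and $\nu(01)\mu(10)=\alpha_v\beta_u+O(|\Delta_{uv}|+|\kappa_{uv}|)$. With \eqref{eq:iota} this gives
\[
\rho_{uv}=R_{uv}+O\bigl(|\Delta_{uv}|+|\kappa_{uv}|(|w_u|+|w_v|+|\eta_{uv}|)\bigr).
\]
The numbers $|\kappa_{uv}|$ are weights, so $\sum|\kappa_{uv}|\eta_{uv}^2\le Ch$ by \eqref{eq:weights}. Together with \eqref{eq:W} and \eqref{eq:R} this shows
\begin{equation}\label{eq:rho}
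\sum_{k<k_0}\langle\rho^2\rangle_k\le C\Bigl(\mathcal E+\frac h{\gamma n}\Bigr).
\end{equation}

\emph{Step 3: $\eta$ is nearly additive.} Fix a balanced stage. In this step, averages run over all $u,v\in U$, with $\eta_{uu}=\rho_{uu}=0$, and $\|\cdot\|$ is the root mean square. Put
\[
\rho_u=\avg_v|\rho_{uv}|,\qquad e^{\theta_u}=\frac{\sum_ve^{\eta_{uv}}\alpha_v}{\sum_v\alpha_v},\qquad b_u=\frac{\alpha_u+\beta_u}{1+e^{\theta_u}}.
\]
Then $|\theta_u|\le C$ and $c\le b_u\le1$. Averaging $\rho_{uv}$ over $v$ gives $\alpha_u-e^{\theta_u}\beta_u=O(\rho_u)$. Hence $\beta_u=b_u+O(\rho_u)$ and $\alpha_u=e^{\theta_u}b_u+O(\rho_u)$. Substituting into $\rho_{uv}$ and $w_u$, we find
\[
\eta_{uv}=\theta_u-\theta_v+O(|\rho_{uv}|+\rho_u+\rho_v),\qquad w_u=b_u(e^{\theta_u}-1)+O(\rho_u).
\]
Since $\sum_uw_u=0$ and $\theta_u(e^{\theta_u}-1)\ge c\theta_u^2$, it follows that
\[
\avg\eta_{uv}w_u\ge c\|\theta\|^2-C\|\rho\|(\|\theta\|+\|\rho\|).
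\]
Also $\|\eta\|\le C(\|\theta\|+\|\rho\|)$. So $\|\eta\|^2\le C\avg\eta_{uv}w_u+C\|\rho\|^2$. The diagonal terms vanish, so for $k<k_0$,
\begin{equation}\label{eq:S}
\tau^2\le CS_k+C\langle\rho^2\rangle_k,\qquad\text{where }S_k=\langle\eta_{uv}w_u\rangle_k .
\end{equation}

\emph{Step 4: the column sums force $\eta$ to be small.} At stage $0$ the average of $w_u$ over the rows $a$ is zero, because $\nu$ and $\mu$ have the same column sums. Hence $S_0=0$. By \eqref{eq:drift}, $S_{k+1}-S_k=-\E[\eta_{uv}\tilde\kappa_{uj}w_j]$, where $u,v,j$ are uniform distinct elements of $U$. By Cauchy--Schwarz,
\[
|S_{k+1}-S_k|\le\bigl(\E\,\eta_{uv}^2|\tilde\kappa_{uj}|\bigr)^{1/2}\bigl(\E\,|\tilde\kappa_{uj}|w_j^2\bigr)^{1/2}\le\frac{C\tau}{n}\sqrt{\E W_k}.
\]
With \eqref{eq:W} we get $|S_k|\le C\tau\sqrt{\gamma h/n}$ for $k<k_0$. Insert this into \eqref{eq:S}, average over $k<k_0$, and use \eqref{eq:rho}:
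\[
n\tau^2\le C\gamma h+\frac C\gamma\Bigl(\mathcal E+\frac h{\gamma n}\Bigr).
\]
Now choose $\gamma$ small and then $n$ large. By \eqref{eq:htau}, $h\le C(\omega+n\Theta+V)$.

Finally, $\avg_aN^a_{uv}/(m-1)=N_{uv}/m$, so
\[
B_{uv}-\E B'_{uv}=\avg_a(\E_\nu\psi^a_{uv}-\E_\mu\psi^a_{uv})=O(\sqrt h/n)
\]
by Lemmas~\ref{lem:row}(c) and~\ref{lem:infl}. Expanding the square in $V$ and using $q\le Ch$ gives $V\le q'-q+Ch/\sqrt n$. The last term is absorbed for large $n$.
\end{proof}

\subsection{The entropy of the whole matrix}

\begin{proof}[Proof of Theorem~\ref{thm:ent}]
Let $\Gamma(\delta',m,n)$ be the best constant in the theorem over all $\delta'$-interior $m\times n$ margins. It is symmetric in $m$ and $n$. We use the preceding lemmas with $\delta/4$ in place of $\delta$. We claim that for $\delta'\in[\delta/2,\delta]$, $m\ge n$ and $n$ large,
\begin{equation}\label{eq:rec}
\Gamma(\delta',m,n)\le(1-C/n)^{-1}\max\Bigl\{C,\ \max_{n/4\le\ell\le n/2}\Gamma(\delta'-n^{-1/4},\ell,n)\Bigr\}.
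\end{equation}

Write $D=D(\nu\|\mu)$, and reveal the rows of $X\sim\nu$ in uniformly random order. A superscript $(i)$ denotes a quantity computed for the conditional law of the remaining rows after $i$ rows have been revealed. Put $K_i=\E K^{(i)}$ and $\varepsilon_i=\E\omega^{(i)}$.

By (J1), $\E\omega^{(i)}_k$ increases in both $i$ and $k$. Adding the other $s-2$ rows of $\mathcal B$ to the revealed rows therefore gives
\[
n\,\E\Theta^{(i)}\le Cn\,\E\omega^{(i+s)}_{s-2}\le C\varepsilon_{i+s}.
\]
Next, split a tiling of the remaining rows into the blocks of one row pair and the rest. By (J1) and (J2), the rest contributes $K_{i+2}$. Repeated use of (J2) shows that the row pair contributes at least $\E(\omega^{(i)}_{n-2}+\omega^{(i)}_{n-4}+\cdots)$. Hence
\begin{equation}\label{eq:K}
K_i\ge K_{i+2}+\varepsilon_i/2 .
\end{equation}

Since $\sum_i\E h^{(i)}=D$, there is an even $j$ with $n/4\le m-j\le n/2$ and $\E h^{(j)}\le CD/n$. Summing \eqref{eq:K} over even $i\ge j$ gives $\varepsilon_{j+s}\le CK_j/n\le CD/n$. Summing it over even $i<j$, and using monotonicity, then gives
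\begin{equation}\label{eq:eps}
\sum_{i<j}(\varepsilon_i+\varepsilon_{i+s})\le C(K_0-K_j)+CD/n.
\end{equation}

Say that the process \emph{fails} at time $i\le j$ if the remaining margins are not $(\delta'-n^{-1/4})$-interior. By Lemma~\ref{lem:hered}(b), for every $X$ the probability of a failure is at most $\sum_{\ell\ge n/4}2ne^{-\ell/(2\sqrt n)}\le1/n$. Let $T$ be the time of the first failure, or $j$ if there is none. Up to and including time $T$ the margins are $(\delta/4)$-interior, by Lemma~\ref{lem:hered}(a). Apply Lemma~\ref{lem:step} at each time $i<T$. The terms $q'-q$ telescope, so
\[
D=\E\sum_{i<T}h^{(i)}+\E D_T\le C\sum_{i<j}(\varepsilon_i+\varepsilon_{i+s})+C\,\E q^{(T)}+\E D_T .
\]

We have $q^{(T)}\le Ch^{(T)}\le CD_T$. By Lemma~\ref{lem:rare}, failures contribute at most $CD/n$ to the last two terms. Without a failure $T=j$. In that case the $q$-term contributes at most $CD/n$, and $D_T\le\Gamma'K^{(j)}$ with $\Gamma'=\Gamma(\delta'-n^{-1/4},m-j,n)$. With \eqref{eq:eps} we obtain
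\[
D\le C(K_0-K_j)+\Gamma'K_j+CD/n .
\]
Since $0\le K_j\le K_0=K(\nu)$, this proves \eqref{eq:rec}.

Fix a large $n_0=n_0(\delta)$, assume $m,n\ge n_0$, and iterate \eqref{eq:rec}, transposing after each use, until the smaller side is below $n_0$. The smaller side shrinks by a factor between $2$ and $4$ each time. So the losses $n^{-1/4}$ add up to at most $\delta/2$, the factors $(1-C/n)^{-1}$ multiply to at most $2$, and we end with both sides between $2$ and $4n_0$. For such bounded sizes, connectivity under switches and (J3) give
\[
D(\nu\|\mu)\le|\Omega|\sum_X\bigl(\nu(X)-|\Omega|^{-1}\bigr)^2\le C\sum_\sigma J_\sigma(\nu)\le CK(\nu),
\]
since every block belongs to the random tiling with probability at least $c$.
\end{proof}

\section{Mixing times}
\label{sec:mixing}

We now prove Theorem~\ref{thm:mix}.

\subsection{Upper bounds}

A trade between two rows has the same outcome in distribution whether or not blocks in these rows were switched beforehand, and it never decreases entropy. So it gains at least as much entropy as those switches. The same holds for simultaneous trades. By concavity of entropy, one global step from $\nu$ therefore gains at least $K(\nu)$. By the upper bound in (J2), a Curveball step gains at least $K(\nu)/\lfloor m/2\rfloor$, and a switching step at least $K(\nu)/(\lfloor m/2\rfloor\lfloor n/2\rfloor)$.

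By Theorem~\ref{thm:ent}, the three chains contract $D(\cdot\|\mu)$ by the factors $1-c$, $1-c/m$ and $1-c/(mn)$. The initial relative entropy is at most $mn\log2$. Pinsker's inequality gives the upper bounds. \qed

\subsection{Lower bounds}

\emph{Curveball.} After $\lfloor\frac14m\log m\rfloor$ steps, each row is untouched with probability at least $cm^{-1/2}$, and these events are pairwise negatively correlated. So with high probability some row still has its initial value. Applying Lemma~\ref{lem:row}(b) successively to $\lfloor\delta n/2\rfloor$ entries shows that under $\mu$ this has probability at most $me^{-cn}$, which tends to zero. Hence $t_C(1/4)\ge cm\log m$.

For the other two chains we use the overlap $S(X)=\sum_{a,j}x_{aj}X_{aj}$ with the initial state $x$. This is an affine function of the perturbation score, which serves as a diagnostic in \cite{Strona,CBS}. Lemmas~\ref{lem:row} and~\ref{lem:var} give $\Var_\mu S\le Cmn$.

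Let $\phi_{aj}=X_{aj}-\E_\mu X_{aj}$, so that $|\phi_{aj}|\ge c$ by Lemma~\ref{lem:row}(b). Each transition matrix $P$ is an average of orthogonal projections, hence positive semidefinite. Let $X^{(t)}$ be the state at time $t$. Averaging over $x\sim\mu$ and using Jensen's inequality, we find an initial state with
\begin{equation}\label{eq:excess}
\E S(X^{(t)})-\E_\mu S\ge\sum_{a,j}\langle\phi_{aj},P^t\phi_{aj}\rangle\ge cmn\lambda^t,\qquad
\lambda=\frac{\sum\langle\phi_{aj},P\phi_{aj}\rangle}{\sum\|\phi_{aj}\|^2}.
\end{equation}

\emph{Switching model.} A step changes at most four entries, so $\lambda\ge1-C/(mn)$. Resample the block and coin of one step, and keep those of the other steps. This creates at most eight differing entries. If there are $k$ differing entries, a later step increases their number with probability at most $4k/(mn)$, and by at most four. So the second moment of $k$ grows by a factor of at most $1+96/(mn)$ per step. The Efron--Stein inequality gives $\Var S(X^{(t)})\le32te^{96t/(mn)}$. For $t=\lfloor c'mn\log mn\rfloor$ with $c'$ small, the difference \eqref{eq:excess} is much larger than both standard deviations. Chebyshev's inequality gives $t_S(1/4)>t$.

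\emph{Global Curveball.} Two random distinct entries of a column agree with probability at least $1/3$, and a trade leaves agreeing entries unchanged. Hence $\lambda\ge c$.

Trace two rows $a\ne b$ backwards through the $t$ steps, each time adding the partners of all rows met so far. This involves at most $2^{t+1}$ choices of a partner. Except with probability $O(4^t/m)$, these choices can be coupled with independent uniform choices from all $m$ rows, in such a way that each gives a new row. Rows $a$ and $b$ at time $t$ are then the outputs of two disjoint binary trees of trades. For independent choices, the outputs of the two trees are independent. The joint law of the two rows is therefore within total variation distance $O(4^t/m)$ of a product law.

It follows that $\Var S(X^{(t)})\le Cmn^24^t$. For $t=\lfloor c'\log m\rfloor$ with $c'$ small, \eqref{eq:excess} again dominates both standard deviations, so $t_G(1/4)>t$. Since $\log m$ and $\log mn$ have the same order when $n\le m^p$, the proof of Theorem~\ref{thm:mix} is complete. \qed

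\subsection{Theoretical questions}

Some condition on the margins is necessary. If the row and column sums are both $(1,1,0,\dots,0)$, as in \cite[Remark 2.3]{FQW}, nothing changes until the first two rows are paired, which takes order $m$ global steps.

Our proof does not cover sparse degree sequences, directed graphs without self-loops, or undirected graphs. For directed graphs without self-loops, the main missing ingredient is the analogue of Lemma~\ref{lem:var}. The constants we obtain are also far too large to serve as a stopping rule. It would be interesting to know whether the Global Curveball algorithm has a cutoff, and at which multiple of $\log n$.

\section{Conclusion}
\label{sec:concl}

For large bipartite graphs with $\delta$-interior degrees, a single random tiling by switches removes a constant fraction of the relative entropy. It follows that logarithmically many global steps suffice, and for polynomially related $m$ and $n$ this is optimal. In that range Curveball needs fewer steps than the switching model by a factor of order $n$, and Global Curveball gains a further factor of order $m$. For this class of degree sequences, this confirms the ordering of the three algorithms observed in \cite{CBS} and determines the size of the differences.

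\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:flex}]
Fix $X\in\Omega$, and let $Z$ be as in Lemma~\ref{lem:hered}. All rows and columns of $X-Z$ have sum zero. Take $s$ large in terms of $\delta$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ all $2s$ row and column means of $X-Z$ within $\mathcal B$ are at most $\delta/6$ in absolute value. The two prescribed columns affect these means by only $O(1/s)$.

In that case, add to each entry of $Z$ in $\mathcal B$ its row mean and its column mean, and subtract the overall mean. This shows that $X_{\mathcal B}$ has $(\delta/2)$-interior margins. By Lemma~\ref{lem:hered}(a), these margins have a realisation whose first row is $(1,0)$ in the columns $u,v$. Here we order the rows of $\mathcal B$ at random. That realisation can be reached from $X_{\mathcal B}$ by at most $2^{s^2}$ switches within $\mathcal B$.

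Whenever a matrix $Y$ can reach such a matrix $Y'$,
\[
\nu_{\mathcal B}(Y)\le\nu_{\mathcal B}(Y')+2^{s^2}\sum_{\sigma\subseteq\mathcal B}\|\nu_{\mathcal B}-\nu_{\mathcal B}\circ\sigma\|_1 .
\]
Sum over the at most $2^{s^2}$ such matrices $Y$, average over $\mathcal B$, and use (J3). The first row of $\mathcal B$ is uniform, so we obtain $1/2\le C(\E_\nu N_{uv}/m+\sqrt{\Theta_{uv}})$. For $\nu=\mu$ we have $\Theta_{uv}=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:infl}]
We first show that, without any condition on $m/n$,
\begin{equation}\label{eq:four}
\E_\mu(N_{uv}-\E_\mu N_{uv})^4\le C(m+m^2/n)^2 .
\end{equation}
Given that column $u$ is the set $A$, we have $N_{uv}=|A|-F$ with $F=\sum_{b\in A}X_{bv}$. By Lemma~\ref{lem:row} for columns, $F$ has conditional variance $O(m)$ and conditional fourth central moment $O(m^2)$.

It remains to treat $\chi(A)=\E_\mu[N_{uv}\mid\text{column }u\text{ is }A]$. One exchange in $A$ changes the function $F$ by at most one, and moves one unit between two row sums of the other columns. Apply the transpose of \eqref{eq:flip} to these columns, with $F$ held fixed. Moving one entry changes $F$ by at most one. The counts $N$ that occur now have mean at least $cn$ and variance $O(n)$, by Lemmas~\ref{lem:flex} and~\ref{lem:var}. So each side of the second identity in \eqref{eq:flip} is within $O(1+\sqrt{m/n})$ of the corresponding mean of $F$. Hence $\chi$ changes by $O(1+\sqrt{m/n})$, and is $L$-Lipschitz with $L^2\le C(m+m^2/n)$. Lemma~\ref{lem:row}(c) now gives \eqref{eq:four}.

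Next let $m\ge n/4$. Let $\E$ and $\E'$ be the uniform expectations on the rows other than $a$, given $X_a=A$ and $X_a=A-i+j$ respectively. All counts below refer to these rows. Put $F=N_{uv}-\E N_{uv}$, and apply \eqref{eq:flip} to the function $F\cdot(2-N_{ij}/\E'N_{ij})$.

The right side is
\[
\E'\bigl[F\bigl(1-(N_{ij}/\E'N_{ij}-1)^2\bigr)\bigr]=\E'F+O\bigl((\sqrt m+|\E'F|)/n\bigr).
\]
Here we used Cauchy--Schwarz, the bound $\Var N_{uv}\le Cm$ from \eqref{eq:weights}, Lemma~\ref{lem:flex} and \eqref{eq:four}.

On the left side, $N_{ij}(X^b)=N_{ij}(X)+1$ and $|F(X^b)-F(X)|\le\epsilon_{ij}$, where $\epsilon_{ij}$ is the indicator that $\{i,j\}$ meets $\{u,v\}$. Since $N_{ij}-N_{ji}$ is constant, the left side equals
\[
\E\Bigl[F\cdot g\Bigl(\frac{N_{ji}-\E N_{ji}}m\Bigr)\Bigr]+O(\epsilon_{ij})
\]
for a quadratic polynomial $g$ with bounded coefficients. The constant term of $g$ contributes nothing, as $\E F=0$. The quadratic term contributes $O(\sqrt m/n)$ by \eqref{eq:four}. For large $n$ we conclude that
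\[
|\E'F|\le C\Bigl(\frac{|\Cov(N_{uv},N_{ji})|}m+\frac{\sqrt m}n+\epsilon_{ij}\Bigr).
\]

The covariances are taken under $\E$, which does not depend on $(i,j)$. Let $(i,j)$ range over a matching $M$, and use its indicator as the weights in \eqref{eq:weights}. By duality,
\[
\sum_M\Cov(N_{uv},N_{ji})^2\le Cm\Var N_{uv}\le Cm^2.
\]
Also $\sum_M\epsilon_{ij}\le2$. As $\E'F=(m-1)\bigl(\psi^a_{uv}(A-i+j)-\psi^a_{uv}(A)\bigr)$, the function $\psi^a_{uv}$ is $L$-Lipschitz with $L^2\le C(1+m/n)/m^2\le C/n^2$.

Finally, if $|A\setminus A'|=k$, then any perfect matching between $A\setminus A'$ and $A'\setminus A$ contains an exchange that changes $\psi^a_{uv}$ by at most $L/\sqrt k$. Performing such exchanges one after another gives $|\psi^a_{uv}(A)-\psi^a_{uv}(A')|\le2L\sqrt n\le C/\sqrt n$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BH} A. Barvinok and J. A. Hartigan. The number of graphs and a random graph with a given degree sequence. \emph{Random Structures Algorithms} 42 (2013).
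\bibitem{BBL} J. Borcea, P. Br\"and\'en and T. M. Liggett. Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.} 22 (2009).
\bibitem{CP} P. Caputo and D. Parisi. Block factorization of the relative entropy via spatial mixing. \emph{Comm. Math. Phys.} 388 (2021).
\bibitem{CBS} C. J. Carstens, A. Berger and G. Strona. A unifying framework for fast randomization of ecological networks with fixed (node) degrees. arXiv:1609.05137.
\bibitem{CHMPTW} C. J. Carstens, M. Hamann, U. Meyer, M. Penschuck, H. Tran and D. Wagner. Parallel and I/O-efficient randomisation of massive networks using Global Curveball trades. arXiv:1804.08487.
\bibitem{CK} C. J. Carstens and P. Kleer. Comparing the switch and Curveball Markov chains for sampling binary matrices with fixed marginals. arXiv:1709.07290.
\bibitem{CGM} M. Cryan, H. Guo and G. Mousa. Modified log-Sobolev inequalities for strongly log-concave distributions. \emph{Ann. Probab.} 49 (2021). Numbering as in arXiv:1903.06081.
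\bibitem{EGMMSS} P. L. Erd\H{o}s, C. Greenhill, T. R. Mezei, I. Mikl\'os, D. Solt\'esz and L. Soukup. The mixing time of switch Markov chains: a unified approach. \emph{European J. Combin.} 99 (2022).
\bibitem{FQW} W. Fu, Q. Qin and G. Wang. Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636.
\bibitem{KTV} R. Kannan, P. Tetali and S. Vempala. Simple Markov-chain algorithms for generating bipartite graphs and tournaments. \emph{Random Structures Algorithms} 14 (1999).
\bibitem{Lauritzen} S. L. Lauritzen. Exchangeable Rasch matrices. \emph{Rend. Mat. Appl.} 28 (2008).
\bibitem{LY} S. L. Lu and H.-T. Yau. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. \emph{Comm. Math. Phys.} 156 (1993).
\bibitem{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{Proc. SODA} (2012).
\bibitem{Robertson} S. J. Robertson. Mixing times of switch chains via high-dimensional expansion. arXiv:2610.09506.
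\bibitem{Ryser} H. J. Ryser. Combinatorial properties of matrices of zeros and ones. \emph{Canad. J. Math.} 9 (1957).
\bibitem{Strona} G. Strona, D. Nappo, F. Boccacci, S. Fattorini and J. San-Miguel-Ayanz. A fast and unbiased procedure to randomize ecological binary matrices with fixed row and column totals. \emph{Nat. Commun.} 5 (2014).
\bibitem{TY} K. Tikhomirov and P. Youssef. Regularized modified log-Sobolev inequalities and comparison of Markov chains. \emph{Ann. Probab.} 52 (2024).
\bibitem{Verhelst} N. D. Verhelst. An efficient MCMC algorithm to sample binary matrices with fixed marginals. \emph{Psychometrika} 73 (2008).
\end{thebibliography}

\end{document}
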